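# Hessian Approximations for Nonnegative Kullback-Leibler Regression: The Local Oracle Complexity Has Exponent 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton algorithm of Lesens, Cohen and Uçar for rank-$R$ Kullback-Leibler matrix factorization forms an $R\times R$ Hessian for every column, and its authors suggest approximating these Hessians. We determine how much can be saved by randomized algorithms that see the loss only through values, gradients and adaptive linear measurements of Hessians, at inverse-polynomial precision. The task is to come within $\varepsilon$ times the data mass of the best loss among points whose entries lie within a factor two of the current iterate. For large $R$ and small $\varepsilon$, reading $R\min\{R,\varepsilon^{-1/3}\}$ numbers is necessary and sufficient, up to logarithmic factors. The upper bound improves on the exponent $1/2$ of accelerated methods by using the complete positivity of the Hessian. For convex quadratics whose Hessian is only entrywise nonnegative, the optimal exponent is $2/5$. All bounds concern oracle cost, not running time.

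## 1 Introduction

Nonnegative Matrix Factorization (NMF) approximates $V\in\mathbb R_+^{M\times N}$ by a product $WH$ of nonnegative matrices with inner dimension $R$. For count data the usual loss is the Kullback-Leibler (KL) divergence. When $W$ is fixed, each column of $H$ solves a convex problem

$$\min_{h\in\mathbb R_+^R} f(h),\qquad f(h)=\sum_{i=1}^M\Big(v_i\log\frac{v_i}{(Wh)_i}-v_i+(Wh)_i\Big).\tag{NNKL}$$

The Multiplicative Updates (MU) algorithm [2] uses one gradient per iteration. Lesens, Cohen and Uçar [1] show that no other separable majorant lies below that of MU. They therefore turn to the second-order Taylor expansion, which they minimize with a coordinate method called GHALS. The resulting algorithm, KL-HALS, spends $O(MNR^2)$ operations per iteration on forming Hessians, and it loses ground in their experiments when $R$ is large. They propose Hessian approximations as a remedy.

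We ask how far this remedy can go. Diagonal, sparse, sketched and quasi-Newton approximations can all be built from gradients and linear measurements of the Hessian, so we count those. Up to logarithmic factors, and for large $R$ and small $\varepsilon$, we prove the following.

- About $\varepsilon^{-1/3}$ gradients and Hessian-vector products suffice to minimize $f$ to accuracy $\varepsilon\|v\|_1$ over the points within a factor two of the current iterate. Accelerated gradient descent guarantees only $\varepsilon^{-1/2}$.
- No choice of linear measurements does better, until reading the whole Hessian becomes as cheap. At accuracy about $R^{-3}$, a method reading $s$ numbers per iteration needs $\Omega(R^2/s)$ iterations. This holds at finite precision for (NNKL), and in exact arithmetic for the Newton subproblem of KL-HALS.
- GHALS is stated for Hessians with nonnegative entries. For convex quadratics in this larger class, the optimal exponent is $2/5$.

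Section 2 sets up the model and reviews earlier work. Section 3 gives the results, with the longer proofs deferred to the appendices. Section 4 discusses their limits.

## 2 Background and related work

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ the semidefinite order. Other inequalities, absolute values and divisions involving vectors or matrices are entrywise. The letters $c$ and $C$ denote positive absolute constants, respectively small and large, which may change from line to line.

A matrix is *completely positive* (CP) if it is a sum of matrices $uu^T$ with $u\ge0$. It is *doubly nonnegative* (DNN) if it is positive semidefinite with nonnegative entries. Every CP matrix is DNN.

For $u$ uniform on the unit sphere of $\mathbb R^k$, we use the standard bounds

$$\Pr(|u_1|>s)\le2e^{-ks^2/2},\qquad \Pr(\sqrt k\,|u_1|\le s)\le s.\tag{1}$$

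### 2.2 Structure of the problem

The derivatives of the loss are $\nabla f(h)=W^T\mathbf 1-g(h)$ and $\nabla^2f(h)=T(h)$, where

$$g(h)=W^T\frac{v}{Wh},\qquad T(h)=W^T\operatorname{diag}\Big(\frac v{(Wh)^2}\Big)W.$$

The matrix $T(h)$ is CP, and it satisfies $T(h)h=g(h)$ and $h^TT(h)h=\|v\|_1$.

Let $\tilde h>0$ be the current iterate, with $f(\tilde h)<\infty$, and let $T=T(\tilde h)$. Up to a constant, the *Newton surrogate* of [1] is

$$q(h)=a^Th+\tfrac12h^TTh,\tag{2}$$

with $a=W^T\mathbf 1-2g(\tilde h)$. We also consider (2) with an arbitrary vector $a$ and an arbitrary DNN matrix $T$.

The *local problem* is minimization over the box

$$\mathcal B=\{h:\ \tilde h/2\le h\le2\tilde h\}.$$

It is the factor update of an alternating method whenever the new minimizer stays within a factor two of the old one.

### 2.3 Oracle model

For the quadratic problem (2), the algorithm knows $a$ and $\tilde h$. At unit cost it chooses a matrix $A$ and receives the exact value of $\operatorname{tr}(AT)$. A Hessian-vector product thus costs $R$.

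For (NNKL), the algorithm knows $\tilde h$, $W^T\mathbf 1$ and $\|v\|_1$. An *oracle of precision $\eta$* assigns to each $h\ge0$ of finite loss a number $\hat f(h)$, a vector $\hat g(h)$ and a symmetric matrix $\hat T(h)$ with

$$|\hat f-f|\le\eta\|v\|_1,\qquad|\hat g-g|\le\eta g,\qquad|\hat T-T|\le\eta T.$$

Errors of the last two kinds arise when sums of nonnegative terms are rounded. At cost $R$, the algorithm *visits* a point $h$ and receives $\hat f(h)$ and $\hat g(h)$, or learns that the loss is infinite. At unit cost, it receives $\operatorname{tr}(A\hat T(h))$ for a visited point $h$ and any matrix $A$.

Queries may be adaptive and randomized, and computation between queries is free. An iteration of MU, of AmSOM [3] or of a secant method costs $O(R)$. An iteration of KL-HALS costs $O(R^2)$.

**Definition 2.1.** Let $\Phi$ be $f$ or $q$, and let $\mathcal D$ be $\mathcal B$ or $\mathbb R_+^R$. An algorithm is *$\varepsilon$-accurate on $\mathcal D$* if, for every instance with a finite minimum and every admissible oracle, it returns with probability at least $2/3$ a point $h\in\mathcal D$ such that

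$$\Phi(h)-\min_{\mathcal D}\Phi\le\varepsilon\,\tilde h^TT\tilde h.$$

Its *cost* is the worst-case total cost of its queries.

For (NNKL) and its Newton surrogate, the right-hand side equals $\varepsilon\|v\|_1$.

### 2.4 Known upper and lower bounds

Zhao [4] proves the rate $O(\log R/K)$ for $K$ iterations of MU from a suitable starting point. On $\mathcal B$, Nesterov's method [5] with a diagonal scaling needs $O(\varepsilon^{-1/2})$ gradients. Diakonikolas et al. [6] exploit nonnegative data in least squares to remove matrix-dependent constants, and their exponent is also $1/2$.

For general positive definite systems of condition number $\kappa$ in high dimension, order $\sqrt\kappa$ matrix-vector products are necessary even with randomization [7, 8, 9]. Our upper bounds show that this barrier disappears for CP and DNN matrices.

The closest algorithmic work is that of Jambulapati et al. [10]. They recover a preconditioner from an explicit finite dictionary, using matrix multiplicative weights, random projections and a homotopy, with polylogarithmic dependence on the dictionary size. We follow that scheme. Our dictionary is the continuum of all $uu^T$ with $u\ge0$, and the new ingredient is a sketching bound that holds uniformly over the cone it generates.

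Our lower bounds take from Braverman et al. [7] the idea that a solver must detect a small eigenvalue of a random matrix. Their argument is specific to matrix-vector products. For scalar queries, Dorn et al. [11] study Wishart matrices conditioned on adaptive quadratic measurements, and Krieg, Novak and Ullrich [12] use volume estimates for uniform inputs in a convex body. To our knowledge, the exponents $1/3$ and $2/5$ are new for the problems considered here.

## 3 Matching upper and lower bounds

### 3.1 Main results

Throughout, $R\ge2$ and $0<\varepsilon\le1/2$.

**Theorem 3.1 (NNKL).** Consider oracles of precision $\eta\le1/2$.

(a) If $0\le\eta\le c\varepsilon$, some algorithm is $\varepsilon$-accurate on $\mathcal B$ and uses
$$O\big(\min\{R,\ \varepsilon^{-1/3}\log^3R\}+\log(1/\varepsilon)\big)$$
visits and Hessian-vector products, each of cost $R$.

(b) Let $\eta>0$ and $\Lambda=\log(R/\eta)$. If $R\ge C$ and $\varepsilon\Lambda^2\le c$, every algorithm that is $\varepsilon$-accurate on $\mathcal B$ or on $\mathbb R_+^R$ has cost at least
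$$cR\min\{R,\ (\varepsilon\Lambda^2)^{-1/3}\}.$$
Instances with $M\le(R/\eta)^C$ suffice.

For example, if $R$ is large, $\eta=c\varepsilon$ and $e^{-R}\le\varepsilon\le R^{-4}$, the optimal cost on $\mathcal B$ is $\Theta(R^2)$.

**Theorem 3.2 (quadratics, exact arithmetic).** Let $\gamma=1/3$ for Newton surrogates and $\gamma=2/5$ for DNN quadratics.

(a) Some algorithm is $\varepsilon$-accurate on $\mathcal B$ and uses $O(\min\{R,\varepsilon^{-\gamma}\log^3R\})$ Hessian-vector products.

(b) Let $\Lambda=\log R$. If $R\ge C$ and $\varepsilon\Lambda^2\le c$, every algorithm that is $\varepsilon$-accurate on $\mathcal B$ or on $\mathbb R_+^R$ has cost at least $cR\min\{R,(\varepsilon\Lambda^2)^{-\gamma}\}$. For Newton surrogates, instances with $M\le2R$ suffice.

### 3.2 Learning a nonnegative Hessian

One random sketch evaluates a weighted trace for all CP matrices at once. For DNN matrices the same holds with a larger error.

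**Lemma 3.3.** Let $Z\in\mathbb R^{R\times R}$ and $0<\rho,\zeta\le1$. Let $G\in\mathbb R^{L\times R}$ have independent $N(0,1/L)$ entries, with $L\ge C\rho^{-2}\log(R/\zeta)$. Put
$$e(F)=\operatorname{tr}(ZFZ^T),\qquad s(F)=\operatorname{tr}(GZFZ^TG^T).$$
With probability at least $1-\zeta$, we have $\|GZ\|_F\le2\|Z\|_F$ and, for all $F$ with $\|F\|\le1$,
$$\big|\sqrt{s(F)}-\sqrt{e(F)}\big|\le\rho\|Z\|_F\ \text{ if $F$ is CP},\qquad |s(F)-e(F)|\le6\rho\|Z\|_F^2\ \text{ if $F$ is DNN}.$$

*Proof.* Let $z_r$ be the columns of $Z$ and $\nu_r=\|z_r\|$. Zero columns can be ignored. The matrix deviation inequality [13] states that for a subset $U$ of the unit ball with Gaussian width $w(U)$, with probability at least $1-\zeta$,
$$\sup_{x\in U}\big|\|Gx\|-\|x\|\big|\le C\big(w(U)+\sqrt{\log(2/\zeta)}\big)/\sqrt L.$$
The convex hull of the vectors $\pm z_r/\nu_r$ has width $O(\sqrt{\log R})$. By homogeneity,
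$$\big|\|GZu\|-\|Zu\|\big|\le\rho\,\nu^T|u|\qquad\text{for all }u\in\mathbb R^R.\tag{3}$$
Taking coordinate vectors gives the bound on $\|GZ\|_F$.

Let $F=\sum_iu_iu_i^T$ with $u_i\ge0$. The triangle inequality in $\ell_2$ and (3) give
$$\big|\sqrt{s(F)}-\sqrt{e(F)}\big|^2\le\rho^2\sum_i(\nu^Tu_i)^2=\rho^2\nu^TF\nu\le\rho^2\|Z\|_F^2.$$

For the DNN case, apply (3) to the combinations $z_r/\nu_r\pm z_{r'}/\nu_{r'}$. Their squared norms change by at most $12\rho$. By polarization, $|\langle Gz_r,Gz_{r'}\rangle-\langle z_r,z_{r'}\rangle|\le6\rho\nu_r\nu_{r'}$. Multiply by $F_{rr'}\ge0$ and sum. ∎

**Proposition 3.4.** Let $\|T\|\le1$, and set $\omega=1$ if $T$ is known to be CP and $\omega=2$ if it is known to be DNN. Let $\lambda\in[1/R,1]$ be a power of $1/2$. Suppose that we can multiply by a symmetric matrix $\hat T$ with $\|\hat T-T\|\le c\lambda$. Then $O(\lambda^{-\omega}\log^3R)$ products suffice to find, with probability at least $9/10$, a matrix $P$ such that
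$$\tfrac12(T+\lambda I)\preceq P\preceq\tfrac32(T+\lambda I).\tag{4}$$

*Proof.* See Appendix A. ∎

This has a consequence for linear systems. If $T$ is CP and $\kappa^{-1}I\preceq T\preceq I$, take $\lambda\approx\kappa^{-1/3}$ and use $P$ to precondition conjugate gradients, or read all of $T$ if $\kappa>R^3$. Relative error $\varepsilon$ in the energy norm then takes $O(\kappa^{1/3}(\log^3R+\log(1/\varepsilon)))$ products.

### 3.3 Algorithm

The algorithm rescales the variables, learns $P$, and runs an accelerated method in the norm $\|x\|_P=(x^TPx)^{1/2}$.

*Proof of Theorems 3.1(a) and 3.2(a).* For quadratics set $\eta=0$. Obtain an approximation $\hat g$ of $g=T\tilde h$ by one visit or one product. If $\hat g_r=0$, the objective is linear in $h_r$ with a known coefficient, and we eliminate that variable. Normalize the objective so that $\tilde h^TT\tilde h=1$.

*Scaling.* Replace each variable $h_r$ by $(2\hat g_r/\tilde h_r)^{1/2}h_r$. In the new variables, $T\tilde h\le\tilde h$ and $\|\tilde h\|^2\le3$. Since $T$ is symmetric and nonnegative, the Perron-Frobenius bound gives $\|T\|\le1$. It follows that $\|\hat T-T\|\le\eta$.

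*Acceleration.* Suppose that $P$ satisfies (4) with $\varepsilon\le\lambda\le1$. Put $\Phi_\varepsilon=\Phi+\frac\varepsilon8\|h-\tilde h\|^2$. On $\mathcal B$ the added term is at most $3\varepsilon/8$, and $T/4\preceq\nabla^2\Phi\preceq4T$. Hence
$$\frac{\varepsilon}{6\lambda}P\preceq\nabla^2\Phi_\varepsilon\preceq8P\qquad\text{on }\mathcal B.$$
For (NNKL) we have $g(h)\le2g(\tilde h)$ on $\mathcal B$. The inner product of a gradient error with a difference of two points of $\mathcal B$ is therefore at most $3\eta$ in absolute value.

Under these conditions, d'Aspremont [14, Theorem 2.2] shows that $K$ steps of Nesterov's method from $h_0$ stay in $\mathcal B$ and leave an optimality gap
$$O\big(\|h_0-h^*\|_P^2/K^2+\eta\big),$$
where $h^*$ minimizes $\Phi_\varepsilon$ on $\mathcal B$. A first run from $\tilde h$ leaves a gap $O(1)$, because $\|\tilde h-h^*\|_P^2\le9$. By strong convexity, each restart with $K=O(\sqrt{\lambda/\varepsilon})$ halves the gap, up to an additive $O(\eta)$. As $\eta\le c\varepsilon$, the gap falls below $\varepsilon/2$ after $O(\sqrt{\lambda/\varepsilon}\log(1/\varepsilon))$ gradients. The gap for $\Phi$ is then below $\varepsilon$.

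*Choice of $\lambda$.* Let $\gamma=\omega/(2\omega+1)$. If $\varepsilon^{-\gamma}\le R$, round $\varepsilon^{1/(2\omega+1)}$ up to a power of $1/2$ and call it $\lambda$. Both $\lambda^{-\omega}$ and $\sqrt{\lambda/\varepsilon}$ are $O(\varepsilon^{-\gamma})$, and $\log(1/\varepsilon)=O(\log R)$. With Proposition 3.4, the total is $O(\varepsilon^{-\gamma}\log^3R)$.

Alternatively, $R$ products reveal $\hat T$. This determines a quadratic completely. For (NNKL), take $\lambda=\varepsilon$ and $P=\hat T+\varepsilon I$. ∎

### 3.4 Hard instances

The instances consist of blocks of size $4k$. Each block hides about $k^2$ numbers, which determine an eigenvalue of order $k^{-2}$. To impose nonnegativity we add a multiple of the all-ones matrix. Its norm is about $k$ in the CP case and about $\sqrt k$ in the DNN case. The resulting accuracies are $k^{-3}$ and $k^{-5/2}$.

Fix $\delta=10^{-8}$. For an integer $k\ge2$ and a real $p\ge1/k$, define
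$$d=2k,\quad D=\frac{k(k+1)}2,\quad\mu=\frac{\delta^5}D,\quad t=\frac1{\sqrt{32k\log(2k/\delta)}},\quad\Gamma=\frac{\mu t^2}p,\quad\beta=\frac{6\Gamma}{\delta t}\mathbf 1_d.$$
Note that $\|\beta\|_\infty\le1/2$. Draw $X_1,\dots,X_m$ independently and uniformly from the symmetric $k\times k$ matrices of norm at most one, and put
$$Q_j=(1+\mu)I_d-\operatorname{diag}(X_j,-X_j),\qquad\text{so that}\quad\mu I\preceq Q_j\preceq3I.$$

A block has variables $h=(h^+,h^-)\in\mathbb R_+^{2d}$ and starting point $\tilde h=\mathbf 1/(2d)$. We write $\sigma=\mathbf 1^Th$ and $x=h^+-h^-$. We consider block objectives $\Phi_j$ with the following two properties, where $y=y(h)\in\mathbb R^d$ is a fixed map:

$$\Phi_j(\tilde h)-\Phi_j(h)\le2\max(\beta^Ty,0)-\frac{y^TQ_jy}{4p}\qquad\text{for all }h\ge0,\tag{5}$$

$$\Phi_j(\tilde h)-\Phi_j\big(\tilde h+\tfrac12(x,-x)\big)\ge\beta^Tx-\frac{x^TQ_jx}p\qquad\text{if }\|x\|_\infty\le\frac1{2d}.\tag{6}$$

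The points in (6) belong to $\mathcal B$.

**Proposition 3.5.** Let $m\ge C$ and assume (5) and (6). Consider a randomized algorithm whose only information on $(X_1,\dots,X_m)$ consists of at most $mD/8$ adaptive linear measurements. With probability at least $1/2$, it fails to minimize $\sum_j\Phi_j$ on $\mathcal D$ within $\delta^6\Gamma m$. Here $\mathcal D$ is the box or the orthant, and $\delta^6\Gamma\ge c/(pk^3\log k)$.

*Proof.* See Appendix B. ∎

We now realize such blocks as KL problems. Take a list $a_1,\dots,a_n\in[-\frac12,\frac12]^d$ that is invariant under negation. Use the rows $(\mathbf 1+a_i,\mathbf 1-a_i)/(2n)$ with data $1/n$, and one more row $(\frac12\mathbf 1-\beta,\frac12\mathbf 1+\beta)$ with datum $0$. The data mass is $1$ and the column sums are $(\mathbf 1-\beta,\mathbf 1+\beta)$. Up to the constant $\log2-1$, the loss is

$$\sigma-\beta^Tx-\log\sigma+\varphi(x/\sigma),\qquad\varphi(y)=-\frac1n\sum_i\log(1+a_i^Ty).\tag{7}$$

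With $\Sigma=\frac1n\sum_ia_ia_i^T$, its Taylor expansion at $\tilde h$ is

$$1-\beta^Tx+\tfrac12(\sigma-1)^2+\tfrac12x^T\Sigma x.\tag{8}$$

Queries away from $\tilde h$ could reveal more about the rows than $\Sigma$. The next lemma rules this out at precision $\eta$.

**Lemma 3.6.** Let $d\le R$, $0<\eta\le1/2$ and $p=C\log(R/\eta)$. There is a smooth function $\psi$ on $[0,\infty)$ with the following property. For every $Q$ with $\mu I\preceq Q\preceq3I$, some list as above, of length at most $(R/\eta)^{O(1)}$, satisfies for all $\|y\|_1\le1$:

(i) the function $\varphi(y)-\psi(y^TQy)$ and its first and second partial derivatives are at most $\eta/72$ in absolute value;

(ii) $y^TQy/(4p)\le\varphi(y)\le y^TQy/p$.

*Proof.* See Appendix C. ∎

### 3.5 Lower bounds

In each case below we take
$$k=\big\lfloor c_1\min\{R,(\varepsilon\Lambda^2)^{-\gamma}\}\big\rfloor,\qquad m=\lfloor R/(4k)\rfloor,$$
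where $c_1$ is a small constant and $\gamma=1/3$ for (NNKL). Then $m$ is large enough for Proposition 3.5, and the hypotheses of the theorems give $k\ge2$. Each leftover variable contributes the term $h_r$, which corresponds to a unit row with datum $0$.

Every instance will satisfy $\tilde h^TT\tilde h\le2m$ and $pk^3\log k\le Ck^{1/\gamma}\Lambda^2$. For small $c_1$ this implies $\varepsilon\,\tilde h^TT\tilde h\le\delta^6\Gamma m$. By Proposition 3.5, success with probability above $1/2$ then requires more than $mD/8\ge Rk/128$ measurements of the $X_j$. It remains to check (5) and (6), and to simulate queries of total cost $s$ by $s$ such measurements.

*Proof of Theorem 3.2(b) for Newton surrogates.* Let $p=24\log(4d^2)$. For an orthonormal basis $o_1,\dots,o_d$, use the list $\pm\sqrt{d/p}\,Q_j^{1/2}o_i$, for which $\Sigma=Q_j/p$. If the basis is uniformly random, (1) shows that each entry exceeds $1/2$ in absolute value with probability at most $2e^{-p/24}=1/(2d^2)$. Some basis therefore gives an admissible list, and $M\le2R$.

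The function (8) satisfies (5) and (6) with $y=x$. Its linear coefficient does not depend on $X_j$, and its Hessian is affine in $X_j$. Each query is thus one linear measurement. ∎

*Proof of Theorem 3.2(b) for DNN quadratics.* Let $p=4\sqrt{\log R/k}$ and
$$\Phi_j(h)=-\beta^Tx+\tfrac12(\sigma-1)^2+\frac{x^TQ_jx}{2p}+\frac3{2p}\Big\|h^++h^--\frac{\mathbf 1}d\Big\|^2.$$
Again (5) and (6) hold with $y=x$, and the linear coefficient does not depend on $X_j$. The Hessian is
$$\mathbf 1\mathbf 1^T+\frac1p\begin{pmatrix}3I+Q_j&3I-Q_j\\3I-Q_j&3I+Q_j\end{pmatrix}.$$
It is positive semidefinite and affine in $X_j$, and it contributes $1+3/(pd)\le2$ to $\tilde h^TT\tilde h$. It is nonnegative if the off-diagonal entries of $X_j$ lie in $[-p,p]$.

The off-diagonal part of a column of $X_j$ is rotation invariant in $\mathbb R^{k-1}$ and has norm at most one. By (1) and a union bound, all blocks are DNN with probability at least $1-2R^{-2}$. Run the algorithm on every draw, stopping it when its budget is spent. It succeeds with probability at least $\frac23(1-2R^{-2})>\frac12$. ∎

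*Proof of Theorem 3.1(b).* Use the blocks (7) given by Lemma 3.6, and let $y=x/\sigma$. The loss is infinite when $\sigma=0$, and we then set $y=0$. Since $|\beta^Ty|\le1/2$,
$$\sigma(1-\beta^Ty)-\log\sigma\ge1+\log(1-\beta^Ty)\ge1-2\max(\beta^Ty,0).$$
Together with (ii), this gives (5). Setting $\sigma=1$ and using (ii) gives (6).

Let the oracle answer with the value and derivatives of the loss in which $\varphi(y)$ is replaced by $\psi(y^TQ_jy)$ in block $j$. We check that it has precision $\eta$. The first and second partial derivatives of $h\mapsto y$ have $\ell_1$ norm at most $2/\sigma$ and $4/\sigma^2$. By (i), the errors within a block are at most $\eta/72$ for the value, $\eta/(36\sigma)$ for a gradient entry and $\eta/(9\sigma^2)$ for a Hessian entry. The true entries satisfy $g_r\ge1/(3\sigma)$ and $T_{rr'}\ge1/(9\sigma^2)$. All other entries are exact.

A visit is simulated by measuring $Q_jy$ in every block, which takes $md\le R$ measurements. The Hessian of $\psi(y^TQ_jy)$ is
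$$2\psi'Q_j+4\psi''(Q_jy)(Q_jy)^T.$$
Once $Q_jy$ is known, this is a known affine function of $X_j$. Each Hessian query at a visited point therefore takes one measurement. ∎

**Remark 3.7 (sharing between columns).** Take $N$ independent instances $(W_l,v_l)$ from the proof for Newton surrogates. Stack the matrices $W_l/N$ into $W$, and place the $v_l$ block-diagonally in $V$. The column losses change only by constants, and Proposition 3.5 applies to all $Nm$ blocks. The bound of Theorem 3.2(b) is thus multiplied by $N$ for the full surrogate, at accuracy $\varepsilon\sum_{i,l}V_{il}$, even when a measurement may mix the Hessians of different columns.

## 4 Conclusion

For the local KL problem, approximating the Hessian can lower the oracle exponent from $1/2$ to $1/3$, and no further. At accuracies below roughly $R^{-3}$, every method in our model must read a constant fraction of the $R^2$ numbers that KL-HALS forms for a column.

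These results are asymptotic, and the constants are far from practical. The lower bounds do not cover algorithms that inspect individual rows of $W$, such as subsampled Newton methods or the method of [10] with those rows as a dictionary. The algorithm with exponent $1/3$ solves feasibility problems over the CP cone, whose membership problem is NP-hard [15]. Its DNN version needs only semidefinite programs for that step, and gives exponent $2/5$ for the local (NNKL) problem as well.

We leave open whether exponent $1/3$ can be reached in polynomial time in this model, and what the optimal exponent is on the whole orthant.

## Appendix A. Proof of Proposition 3.4

For $\lambda=1$, the identity satisfies (4). We show how to pass from $2\lambda$ to $\lambda$. Set $\alpha=1/100$, $\xi=\alpha/25$ and $J=\lceil\alpha^{-2}\log R\rceil$, and assume $\|\hat T-T\|\le\xi\lambda$.

Let $P$ satisfy (4) for $2\lambda$. Then
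$$\lambda I\preceq P\preceq3(T+\lambda I),\qquad T\preceq2P.$$
Let $\mathcal C$ be the set of CP (respectively DNN) matrices $F$ with $\|F\|\le1$ and $F\preceq2P$. This set is known and contains $T$. We will choose $F_1,\dots,F_J\in\mathcal C$, and we write
$$E_j=P^{-1/2}(F_j-\hat T)P^{-1/2},\qquad S_j=E_1+\dots+E_j,\qquad S_0=0.$$
We have $\|E_j\|\le2+\xi\le3$. A product with $S_j$ needs one product with $\hat T$.

Let $\pi$ be a Taylor polynomial of $e^{x/2}$ such that $|\pi(x)^2-e^x|\le\xi e^x$ for $|x|\le3\alpha J$. Degree $O(\log R)$ suffices.

**Round $j$.** For each of the two signs, let
$$Z=\pi(\pm\alpha S_{j-1})P^{-1/2}.$$
Draw a fresh matrix $G$ as in Lemma 3.3, with $\rho=\xi\sqrt\lambda/4$ in the CP case and $\rho=\xi\lambda/6$ in the DNN case. Computing $GZ$ and $s(\hat T)$ takes $O(L\log R)$ products. Choose any $F_j\in\mathcal C$ that satisfies, for both signs,
$$|s(F_j)-s(\hat T)|\le\xi\lambda\|GZ\|_F^2.\tag{9}$$
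The matrix $T$ is feasible, and the choice needs no further query.

**Error in one round.** Fix a sign. Put $Y=\exp(\pm\alpha S_{j-1})$, $Y'=\pi(\pm\alpha S_{j-1})^2$ and $\tau=\operatorname{tr}Y'\le2\operatorname{tr}Y$. Then $\|Z\|_F^2\le\tau/\lambda$, and $e(F)\le2\tau$ on $\mathcal C$. In both cases Lemma 3.3 gives
$$|s(F)-e(F)|\le\xi\tau\quad\text{for all }F\in\mathcal C,\qquad\|GZ\|_F^2\le4\tau/\lambda.$$
Uniformity in $F$ matters here, because $F_j$ depends on $G$.

Both $F_j$ and $T$ satisfy (9), so $|s(F_j)-s(T)|\le8\xi\tau$. Also $|e(T)-e(\hat T)|\le\xi\tau$. Hence
$$|\operatorname{tr}(Y'E_j)|=|e(F_j)-e(\hat T)|\le11\xi\tau\le22\xi\operatorname{tr}Y.$$
The trace norm of $Y-Y'$ is at most $\xi\operatorname{tr}Y$. Therefore $|\operatorname{tr}(YE_j)|\le25\xi\operatorname{tr}Y=\alpha\operatorname{tr}Y$.

**Averaging.** By the Golden-Thompson inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$,
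$$\operatorname{tr}e^{\pm\alpha S_j}\le\operatorname{tr}(Ye^{\pm\alpha E_j})\le(1+10\alpha^2)\operatorname{tr}e^{\pm\alpha S_{j-1}}.$$
Thus $\alpha\|S_J\|\le\log R+10\alpha^2J\le11\alpha^2J$. The mean $\bar F$ of the $F_j$ satisfies
$$\|P^{-1/2}(\bar F-T)P^{-1/2}\|\le11\alpha+\xi\le\tfrac16.$$
It follows that $\pm(\bar F-T)\preceq\frac12(T+\lambda I)$, so $\bar F+\lambda I$ satisfies (4).

All stages together use $O(\log^2R)$ sketches, so we take $\zeta=c/\log^2R$. Then $L=O(\lambda^{-\omega}\log R)$, and a stage uses $O(\lambda^{-\omega}\log^3R)$ products. The sum over the stages is geometric. ∎

## Appendix B. Proof of Proposition 3.5

The first lemma says that few measurements cannot single out blocks that stay away from the boundary.

**Lemma B.1.** After $n$ adaptive linear measurements, the following holds almost surely for every $S\subseteq\{1,\dots,m\}$:
$$\Pr\big(\|X_j\|\le1-\mu\text{ for all }j\in S\ \big|\ \text{answers and random seed}\big)\le(1-\mu)^{D|S|-n}.$$

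*Proof.* We may assume $D|S|>n$. Fix the seed and orthonormalize the successive measurements. By Fubini's theorem and induction, the conditional law is uniform on the slice of the product of unit balls that the answers define.

Condition also on the blocks outside $S$. The remaining blocks are uniform on $\mathcal K\cap\mathcal A$, where $\mathcal K$ is a product of unit balls and $\mathcal A$ is an affine space of dimension $n'\ge D|S|-n$.

Let $r=1-\mu$ and $\mathcal I=r\mathcal K\cap\mathcal A$, which we may assume nonempty. Since $\mathcal K$ is symmetric and convex,
$$\mathcal I+\frac{1-r}{2r}(\mathcal I-\mathcal I)\subseteq\mathcal K\cap\mathcal A.$$
By the Brunn-Minkowski inequality, the left-hand side has volume at least $r^{-n'}\operatorname{vol}(\mathcal I)$. The conditional probability of $\mathcal I$ is thus at most $r^{n'}$. Average over the blocks outside $S$. ∎

**Lemma B.2.** $\mathbb E\,\mathbf 1^TQ_j^{-1}\mathbf 1\le2\delta^{5/2}/\mu$.

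*Proof.* Let $z=1+\mu$ and $U=(zI-X)^{-1}$. On the unit ball of symmetric matrices, consider the vector field
$$X\mapsto(I-X^2)U=X+zI-(z^2-1)U.$$
At almost every boundary point the normal is $\pm uu^T$ with $Xu=\pm u$, so the flux vanishes. The derivative of $U$ is the map $E\mapsto UEU$, whose trace on symmetric matrices is $\frac12((\operatorname{tr}U)^2+\operatorname{tr}U^2)$. The divergence theorem gives
$$D=\frac{z^2-1}2\,\mathbb E\big[(\operatorname{tr}U)^2+\operatorname{tr}U^2\big]\ge\mu\,(\mathbb E\operatorname{tr}U)^2.$$
The law of $X$ is invariant under negation and orthogonal conjugation. Hence $\mathbb E\,\mathbf 1^TQ_j^{-1}\mathbf 1=2\,\mathbb E\operatorname{tr}U\le2\sqrt{D/\mu}=2\delta^{5/2}/\mu$. ∎

**Types of blocks.** Call a block *quiet* if $\mathbf 1^TQ_j^{-1}\mathbf 1\le8\delta^{5/2}/\mu$. By Lemma B.2 and Markov's inequality, this has probability at least $3/4$.

Call a block *critical* if $\|X_j\|>1-\mu$. This has probability $1-(1-\mu)^D\le\delta^5$. In that case $Q_j$ has a unit eigenvector $u$ with eigenvalue below $2\mu$, obtained by padding an extreme eigenvector of $X_j$ with zeros. Call a critical block *regular* if
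$$|\mathbf 1^Tu|\ge\delta\qquad\text{and}\qquad\|u\|_\infty\le\sqrt{2\log(2k/\delta)/k}.$$
Given the spectrum, the eigenvector of $X_j$ is uniform on the sphere up to sign. By (1), a block is critical and not regular with probability at most $2\delta^6$.

For $m\ge C$, Chebyshev's inequality shows that the following event $\mathcal E$ has probability at least $3/4$: at least $2m/3$ blocks are quiet, and at most $3\delta^6m$ blocks are critical and not regular.

**What an accurate output reveals.** Let $y_j$ be the value of the map $y$ at block $j$ of the output, and put
$$S=\{j:\ \beta^Ty_j<\Gamma\}.$$
This set is determined by the answers and the seed. Call a block *accurate* if its optimality gap is at most $\Gamma$. The domain is a product, so the block gaps are nonnegative and add up to the total gap. If the algorithm succeeds, at most $\delta^6m$ blocks are inaccurate.

*An accurate regular critical block is not in $S$.* Take $x=\pm tu$ in (6), which is allowed because $\|tu\|_\infty\le1/(4k)$. With the right sign, the objective decreases by at least $6\Gamma-2\Gamma=4\Gamma$. The output therefore achieves a decrease of at least $3\Gamma$, and (5) forces $\beta^Ty_j\ge3\Gamma/2$.

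*An accurate quiet block is in $S$.* For such a block,
$$4p\,\beta^TQ_j^{-1}\beta\le4p\cdot\frac{36\Gamma^2}{\delta^2t^2}\cdot\frac{8\delta^{5/2}}\mu=1152\sqrt\delta\,\Gamma\le\frac\Gamma4.$$
By the Cauchy-Schwarz inequality, $y^TQ_jy/(4p)\ge4(\beta^Ty)^2/\Gamma$. If $\beta^Ty_j\ge\Gamma$, then (5) shows that the output is worse than $\tilde h$ by at least $2\Gamma$. This contradicts accuracy.

**Counting.** Put $\rho=4\delta^6$. On $\mathcal E$, success implies that $|S|\ge m/2$ and that $S$ contains at most $\rho m$ critical blocks. Removing these leaves at least $3m/8$ blocks, none of them critical.

Given the answers and the seed, there are at most $\exp(\rho m\log(e/\rho))$ choices for the removed set. By Lemma B.1 with $n\le mD/8$ and a union bound,
$$\Pr(\mathcal E\text{ and success})\le e^{\rho m\log(e/\rho)}(1-\mu)^{mD/4}\le e^{-\delta^5m/8}.$$
The last step uses $\mu D=\delta^5$ and $\rho\log(e/\rho)\le\delta^5/8$. For $m\ge C$ the bound is at most $1/4$, so the success probability is at most $1/2$. ∎

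## Appendix C. Proof of Lemma 3.6

Fix a smooth compactly supported function $\chi$ that equals $-\log(1+s)$ on a neighbourhood of $[-\frac12,\frac12]$. Define $\psi(s)=\mathbb E\chi(\sqrt{s/p}\,Z)$, where $Z$ is a standard normal variable. This is a solution of the heat equation evaluated at the origin, so it is smooth on $[0,\infty)$. For $a\sim N(0,Q/p)$,
$$\mathbb E\chi(a^Ty)=\psi(y^TQy).$$
Let $\eta'=\min\{\eta/72,\ \mu/(2pd)\}$. Below, distances between functions are measured uniformly on the unit $\ell_1$ ball, over the value and all partial derivatives of order at most two.

**Truncation.** Let $\bar a=a$ if $\|a\|_\infty\le1/2$, and $\bar a=0$ otherwise. Since $Q_{rr}\le3$, we have $\Pr(\bar a\ne a)\le2de^{-p/24}$. By the Cauchy-Schwarz inequality, the distance between $\mathbb E\chi(\bar a^Ty)$ and $\mathbb E\chi(a^Ty)$ is at most
$$C\,\mathbb E\big[(1+\|a\|^2)\,\mathbb 1_{\bar a\ne a}\big]\le Cd^{3/2}e^{-p/48}.$$
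As $d\le R$ and $\mu\ge\delta^5/R^2$, this is at most $\eta'/2$ when the constant in $p$ is large.

**Sampling.** The function $y\mapsto\chi(\bar a^Ty)$ and its partial derivatives of order at most two are bounded by $1$, and they are $2$-Lipschitz for the $\ell_1$ norm. The unit ball has an $(\eta'/16)$-net of size at most $(48/\eta')^d$. By Hoeffding's inequality and a union bound, some sample of $O(d\,\eta'^{-2}\log(1/\eta'))$ copies of $\bar a$ has an empirical mean within distance $\eta'/2$ of $\mathbb E\chi(\bar a^Ty)$. The law of $\bar a$ is symmetric, so the bound is preserved when we append the negatives of the sample. This proves (i), with $\eta'$ in place of $\eta/72$.

**Quadratic bounds.** Comparing Hessians at $y=0$ gives $\|\Sigma-Q/p\|\le d\eta'\le\mu/(2p)$. Hence
$$\frac Q{2p}\preceq\Sigma\preceq\frac{3Q}{2p}.$$
By symmetry of the list, $\varphi(y)=-\frac1{2n}\sum_i\log(1-(a_i^Ty)^2)$. Since $(a_i^Ty)^2\le1/4$, this lies between $\frac12y^T\Sigma y$ and $\frac23y^T\Sigma y$, which proves (ii). ∎
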